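\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{assumption}{Assumption A}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Img}{Im}
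\DeclareMathOperator{\rank}{rank}

\title{Kalman filtering without invertibility or constant rank assumptions, and the linear SDEs underlying Markovian Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kalman--Bucy filter inverts the covariance of the observation noise. When this matrix is singular and depends on time, the classical constructions need smooth coefficients and a sequence of constant rank conditions. We remove these requirements for finite-dimensional linear stochastic differential equations (SDEs) with integrable drift coefficients and square integrable diffusion coefficients. The filter is governed by one deterministic object, the subspace of states from which the associated control system can hold its output at zero for a short time. We prove that the resulting innovations, a white noise and countably many atoms, generate the observations. The error covariance has no singular continuous part, and it is the largest solution of a Riccati equation with jumps. This also gives the smoothing kernel and the value of singular linear-quadratic problems with nonnegative cost. We then settle a converse left open by Aubin-Frankowski and Bensoussan. A centered Markovian Gaussian process in $\R^n$ need not solve a linear SDE of the above kind, and we characterize those that do. If it spans a separable Hilbert space, it always solves one after a deterministic change of time and coordinates, provided a dissipative and possibly nonintegrable drift is allowed. Our filter covers such drifts, so in the new variables it applies to all these processes, under arbitrary linear observations of the current state.
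\end{abstract}

\section{INTRODUCTION}

\textbf{Context.} \citet{AFB} describe the estimation problem for a linear SDE through a Hilbert space of deterministic controlled trajectories, whose reproducing kernel is the covariance of the smoothing error. They invert neither the initial covariance nor that of the plant noise. Two restrictions remain. The first goes back to \citet{KB}: the covariance of the observation noise has to be uniformly positive definite. This excludes exact measurements, purely colored noise, and sensors whose noise degenerates at some times. The second is that the model has to be a linear SDE in the first place, and they point out that it is not known whether every Markovian Gaussian process comes from one. We address both restrictions.

\medskip
\textbf{Main results.} Consider a state $dx=Fx\,dt+G\,dw$ and an observation $dy=Hx\,dt+D\,dw$ on $[t_0,T]$, with $F,H\in L^1$ and $G,D\in L^2$. Nothing is assumed on the rank of $D(t)$. Let $V(t)$ be the space of states from which some square integrable control keeps the output of
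\[
\dot z=Fz+Gu,\qquad \text{output }Hz+Du,
\]
equal to zero on a right neighborhood of $t$. Let $N(t)$ be the orthogonal projection onto $V(t)^\perp$. This projection can be discontinuous on a set of positive measure, but it has an approximate derivative $\dot N$ almost everywhere. Set
\begin{equation}\label{eq:aug}
\bar H=\begin{pmatrix}H\\ \dot N+NF\end{pmatrix},\qquad \bar D=\begin{pmatrix}D\\ NG\end{pmatrix}.
\end{equation}
These are the coefficients of the formal differential of the augmented observation $(y,Nx)$. With $\dagger$ denoting the Moore--Penrose inverse, we prove that the covariance $\Pi$ of the filtering error is the largest positive semidefinite solution of
\begin{equation}\label{eq:ric}
\begin{split}
\Pi(t)=\Pi_0&+\int_{t_0}^t\Big[F\Pi+\Pi F^*+GG^*-(\Pi\bar H^*+G\bar D^*)(\bar D\bar D^*)^\dagger(\bar H\Pi+\bar DG^*)\Big]ds\\
&-\sum_{t_0\le s<t}\big[\Pi\,(N\Pi N)^\dagger\,\Pi\big](s)
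\end{split}
\end{equation}
(Theorem~\ref{thm:ric}). The filter is the only solution, in a natural class, of the corresponding linear equation (Theorem~\ref{thm:filter} and Proposition~\ref{prop:unique}). The smoothing kernel and the value of the dual singular control problem follow. The central step is Theorem~\ref{thm:innov}, which says that the innovations of the augmented observation are complete. In particular no information arrives along a singular continuous measure, however irregular the changes of rank are.

For the converse, Proposition~\ref{prop:literal} characterizes the Markovian covariances that come from a linear SDE with $F\in L^1$ and $G\in L^2$. Theorem~\ref{thm:univ} treats any centered Markovian Gaussian process in $\R^n$ that spans a separable Hilbert space. After a deterministic change of time and coordinates, such a process solves an $n$-dimensional linear SDE whose drift matrix is diagonal and nonpositive, but not always integrable. We prove the filtering results for a class of drifts that includes these. Equation \eqref{eq:ric} therefore governs, in the new variables, the filtering of all such processes from linear observations of the current state.

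\medskip
\textbf{Related work.} The idea of differentiating exact measurements until white noise appears is due to \citet{BJ}. It needs differentiable coefficients and a constant rank at each step, as do the usual reductions of differential-algebraic equations \citep{KM}. For smooth coefficients such conditions hold locally on a dense open set, but the complement can have positive measure and cannot be neglected (Example~\ref{ex:cantor}). For constant coefficients, $V$ is the weakly unobservable subspace of \citet{HS}, and the geometric theory of singular filtering was developed by \citet{Sch}. The closest general result we know is that of \citet{CA}. They characterize the value of a time-varying singular control problem as the maximal solution, of bounded variation, of a Riemann--Stieltjes matrix inequality, and they compute it under smoothness and constant rank assumptions. Our maximality argument is the same completion of squares. What we add is an equation in place of the inequality, the absence of a singular continuous part, and the filter itself, without those assumptions. We use the innovations method of \citet{Kai}, and Theorem~\ref{thm:innov} identifies the canonical representation of $y$ in the sense of \citet{Hida} and \citet{Cra}.

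Markovian Gaussian processes were described by \citet{Doob} in the stationary case, by \citet{Beu} and \citet{Man} under nondegeneracy conditions on the covariances, and by \citet{Bor} in the scalar case. See also \citet{Fen}, and \citet{GPZ} for time-homogeneous families in Hilbert spaces. To dispense with nondegeneracy we use the decomposition theorem for persistence modules of \citet{CB}.

\medskip
Section~\ref{sec:setting} sets up the model and the spaces $V(t)$. Section~\ref{sec:solution} derives the innovations, the filter, the Riccati equation and the kernel, and Section~\ref{sec:examples} gives three examples. The converse is treated in Section~\ref{sec:converse}. Section~\ref{sec:summary} collects the formulas, and the Appendix contains two elementary facts from real analysis.

\section{FILTERING WITH SINGULAR OBSERVATION NOISE}\label{sec:setting}

\subsection{STATEMENT OF THE PROBLEM}

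Let $w$ be a standard Wiener process in $\R^d$ on $[t_0,T]$ and let $\xi_0$ be an independent standard Gaussian vector in $\R^n$. The state $x(t)\in\R^n$ and the observation $y(t)\in\R^m$ satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
dx&=F(t)x\,dt+G(t)\,dw, & x(t_0)&=\Pi_0^{1/2}\xi_0,\\
dy&=H(t)x\,dt+D(t)\,dw, & y(t_0)&=0,
\end{aligned}
\end{equation}
with deterministic coefficients and $\Pi_0\succcurlyeq0$. Known means can be subtracted, so we take them to be zero. Splitting $w$ into two parts and taking the diffusion coefficients $(GQ^{1/2},0)$ and $(0,R^{1/2})$ gives the model of \citet{AFB}.

Let $\bH_t$ be the Hilbert space of random variables
\[
\mu=\ip{\xi}{\xi_0}+\int_{t_0}^T\ip{u}{dw},\qquad \xi\in\R^n,\quad u\in L^2,\quad u=0\text{ after }t.
\]
We write $\mu=(\xi,u)$. The norm of $L^2(\Omega)$ is denoted by $\|\cdot\|$, so that $\|\mu\|^2=|\xi|^2+\int|u|^2$. A random vector belongs to, or is orthogonal to, a subspace if its coordinates do. Time integrals of processes are Bochner integrals in $L^2(\Omega)$.

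\begin{assumption}
We have $H\in L^1$ and $G,D\in L^2$. The matrix $F$ is measurable and $\ip{F(t)z}{z}\le\ell(t)|z|^2$ for some nonnegative $\ell\in L^1$. The state equation has a solution with $x(t)\in\bH_t$ and $\int_{t_0}^T\|F(t)x(t)\|\,dt<\infty$.
\end{assumption}

The conditions on $F$ and $x$ hold whenever $F\in L^1$. The extra generality serves only in Section~\ref{sec:converse}. Assumption A is in force in Sections~\ref{sec:setting} and \ref{sec:solution}.

Let $\cY_{[a,b]}\subset\bH_b$ be the closed span of the increments of $y$ on $[a,b]$. Put $\cY_t=\cY_{[t_0,t]}$ and let $P_t$ be the orthogonal projection onto $\cY_t$. Since all variables are jointly Gaussian, $P_t$ acts on $\bH_T$ as the conditional expectation given the observations up to $t$. The filter, its error and the error covariance are
\[
\hat x(t)=P_tx(t),\qquad \epsilon(t)=x(t)-\hat x(t),\qquad \Pi(t)=\bE[\epsilon(t)\epsilon(t)^*].
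\]
The processes $x$ and $y$ are continuous in $L^2(\Omega)$. Hence $P_t$ is strongly left-continuous, and $\hat x$ and $\epsilon$ are bounded and left-continuous in $L^2(\Omega)$. Moreover $\|F\hat x\|$ and $\|F\epsilon\|$ are at most $\|Fx\|$.

\subsection{SILENT TRAJECTORIES}

\begin{definition}
A \emph{trajectory} on $[a,b]$ is a pair $(z,u)$ with $z$ absolutely continuous, $u\in L^2$ and $\dot z=Fz+Gu$ a.e. It is \emph{silent} if $Hz+Du=0$ a.e. For $t\in[t_0,T)$, $V(t)$ is the vector space of the values $z(t)$ of the trajectories that are silent on $[t,t+\delta]$ for some $\delta>0$. The orthogonal projection onto $V(t)^\perp$ is $N(t)$.
\end{definition}

By Gr\"onwall's lemma, a trajectory is determined by $u$ and its initial value. For $\mu=(\xi,u)$, set $z^\mu(t)=\bE[x(t)\mu]$. Then $(z^\mu,u)$ is the trajectory starting at $\Pi_0^{1/2}\xi$, and $\bE[y(t)\mu]=\int_{t_0}^t(Hz^\mu+Du)\,ds$. Therefore
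\begin{equation}\label{eq:dual}
\mu\perp\cY_{[a,b]}\quad\Longleftrightarrow\quad (z^\mu,u)\text{ is silent on }[a,b].
\end{equation}

The dimension of $V(t)$ can vary wildly. The next lemma contains all the regularity we need.

\begin{lem}\label{lem:charts}
There are countably many Borel sets $A_k$ with union $[t_0,T)$, compact intervals $I_k\supset A_k$, and matrix functions $(Z_k,U_k)$ whose columns are silent trajectories on $I_k$, such that $Z_k(t)$ is injective for $t\in I_k$ and $V(t)=\Img Z_k(t)$ for $t\in A_k$. Matrices with no columns are allowed.
\end{lem}

\begin{proof}
Given $t$, extend a basis of $V(t)$ to silent trajectories $(Z,U)$ on an interval $[t,t+\delta_t]$, short enough for $Z$ to remain injective. For $s\in[t,t+\delta_t)$ we have $\Img Z(s)\subset V(s)$. So $\dim V(s)\ge\dim V(t)$, and $V(s)=\Img Z(s)$ if the two dimensions agree. By Lemma~\ref{lem:lindelof}, the sets $\{\dim V\ge r\}$ are Borel, and each set $\{\dim V=r\}$ is covered by countably many intervals $[t,t+\delta_t)$ with $\dim V(t)=r$. The $A_k$ are the traces of these intervals on the corresponding level sets.
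\end{proof}

\subsection{THE AUGMENTED OBSERVATION}

On $A_k$ the projection $N$ coincides with $N_k=\Id-Z_kZ_k^\dagger$, which is absolutely continuous on $I_k$. By Lemma~\ref{lem:zero}, $\dot N_k=\dot N_l$ a.e.\ on $A_k\cap A_l$. Thus $\dot N:=\dot N_k$ on $A_k$ is well defined a.e.; it is the approximate derivative of $N$. We define $\bar H$ and $\bar D$ by \eqref{eq:aug} and normalize them:
\begin{equation}\label{eq:CE}
C=\bar D^\dagger\bar H,\qquad E=\bar D^\dagger\bar D .
\end{equation}
Here $E(t)$ is an orthogonal projection of $\R^d$ and $\Img C\subset\Img E$. The matrix $C$ is measurable, but it need not be locally integrable.

\begin{lem}\label{lem:aug}
(i) A silent trajectory on $[a,b]$ satisfies $Nz=0$ on $[a,b)$ and $Cz+Eu=0$ a.e.

(ii) For a.e.\ $t$ and every $z\in V(t)$, $\bar DCz=\bar Hz$. In particular, for such $t$ and $z$, the equality $Cz+Eu=0$ implies $\bar Hz+\bar Du=0$.
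\end{lem}

\begin{proof}
The identity $Nz=0$ follows from the definition of $V$. The absolutely continuous function $N_kz$ then vanishes on $A_k\cap[a,b)$, so its derivative vanishes a.e.\ on that set. Together with $Hz+Du=0$ this gives $\bar Hz+\bar Du=0$ a.e., and (i) follows by applying $\bar D^\dagger$. In particular $\bar HZ_k=-\bar DU_k$ a.e.\ on $A_k$. So $\bar HV\subset\Img\bar D$ a.e., which is (ii).
\end{proof}

We can now describe the information that arrives instantaneously. Let $\cY_{t+}=\bigcap_{s>t}\cY_s$, with projection $P_{t+}$, and set
\[
S(t)=N(t)\Pi(t)N(t),\qquad \cJ=\{t\in[t_0,T)\,|\,S(t)\neq0\}.
\]

\begin{lem}\label{lem:jump}
For $t<T$, the vector $N(t)x(t)$ belongs to $\cY_{[t,t+\delta]}$ for all small $\delta>0$, and $\cY_{t+}\ominus\cY_t$ is spanned by the coordinates of $N(t)\epsilon(t)$. The set $\cJ$ is at most countable.
\end{lem}

\begin{proof}
If $\mu\perp\cY_{[t,t+\delta]}$, then $\bE[N(t)x(t)\mu]=N(t)z^\mu(t)=0$ by \eqref{eq:dual}. This proves the first claim and shows that $N(t)\epsilon(t)\in\cY_{t+}\ominus\cY_t$.

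Let $\mu=(\xi,u)\in\cY_{t+}$ be orthogonal to $\cY_t$ and to $N(t)\epsilon(t)$. Then $u=0$ after $t$, the trajectory $(z^\mu,u)$ is silent on $[t_0,t]$, and $z^\mu(t)\in V(t)$. It can therefore be continued silently by a control $u'$ supported in some $[t,t+\delta]$. By \eqref{eq:dual}, $\mu'=(\xi,u+u')$ is orthogonal to $\cY_{t+\delta}$, which contains $\mu$. Hence $\|\mu\|^2=\bE[\mu\mu']=0$.

Finally, the spaces $\cY_{t+}\ominus\cY_t$ are mutually orthogonal and $\bH_T$ is separable.
\end{proof}

\section{SOLUTION THROUGH INNOVATIONS AND A RICCATI EQUATION}\label{sec:solution}

\subsection{COMPLETENESS OF THE INNOVATIONS}

To treat continuous and instantaneous information together, we redefine $C$ on the null set $\cJ$ and introduce a measure on $[t_0,T)$:
\[
C(t)=(S(t)^\dagger)^{1/2}\quad\text{for }t\in\cJ,\qquad \sigma=dt+\sum_{t\in\cJ}\delta_t .
\]
Note that $C=CN$ on $\cJ$. The abbreviation a.e.\ still refers to Lebesgue measure.

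Let $\bI$ be the Hilbert space of measurable $\varphi$ such that $\int|\varphi|^2d\sigma<\infty$, $\varphi(t)\in\Img E(t)$ for $t\notin\cJ$, and $\varphi(t)\in\Img S(t)$ for $t\in\cJ$. Let $\bI_0$ be the dense subspace on which $\int|C^*\varphi|\,d\sigma<\infty$. We will often use the following observation. Suppose that a measurable $g$ takes its values in the same subspaces and that $\varphi\mapsto\int\ip{\varphi}{g}d\sigma$ is bounded on $\bI_0$ for the norm of $\bI$. Then $g\in\bI$. Indeed one can test with $\varphi=\one_Bg$, where $\sigma(B)<\infty$ and $g$ and $C$ are bounded on $B$.

For $\varphi\in\bI_0$ define
\begin{equation}\label{eq:nu}
\Upsilon(\varphi)=\int\ip{C^*\varphi}{x}\,d\sigma+\int\ip{\varphi}{dw},\qquad
\nu(\varphi)=\Upsilon(\varphi)-\int\ip{C^*\varphi}{\hat x}\,d\sigma .
\end{equation}
The values of $\varphi$ on $\cJ$ play no role in the Wiener integral. The functional $\Upsilon$ is the rigorous form of the augmented observation, and it is a local function of $y$:
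\begin{equation}\label{eq:local}
\varphi=0\text{ outside }[a,b)\quad\Longrightarrow\quad\Upsilon(\varphi)\in\cY_{[a,b]}.
\end{equation}
Indeed, if $\mu=(\xi,u)\perp\cY_{[a,b]}$, then \eqref{eq:dual} and Lemma~\ref{lem:aug}(i) give
\[
\bE[\Upsilon(\varphi)\mu]=\int\ip{\varphi}{Cz^\mu+Eu}\,dt+\sum_{\cJ}\ip{\varphi}{CNz^\mu}=0 .
\]
The functional $\nu$ is the innovation. Formally $d\nu=C\epsilon\,dt+E\,dw$ outside $\cJ$, with an atom $C(t)\epsilon(t)$ at each $t\in\cJ$.

\begin{thm}\label{thm:innov}
Under Assumption A, $\nu$ extends to a unitary map from $\bI$ onto $\cY_T$, and for all $t$
\begin{equation}\label{eq:inter}
P_t\,\nu(\varphi)=\nu(\one_{[t_0,t)}\varphi).
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: isometry.} If $\varphi\in\bI_0$ vanishes outside $[a,b)$, then $\nu(\varphi)\in\cY_b$ by \eqref{eq:local}. Moreover $\nu(\varphi)=\int\ip{C^*\varphi}{\epsilon}d\sigma+\int\ip{\varphi}{dw}$ is orthogonal to $\cY_a$. This gives \eqref{eq:inter} on $\bI_0$.

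Suppose that $\varphi=0$ on $\cJ$. For a partition $(t_j)$ of $[t_0,T]$, the variables
\begin{equation}\label{eq:nuj}
\nu_j=(P_{t_{j+1}}-P_{t_j})\nu(\varphi)=\int_{t_j}^{t_{j+1}}\ip{C^*\varphi}{\epsilon}\,dt+\int_{t_j}^{t_{j+1}}\ip{\varphi}{dw}
\end{equation}
are orthogonal, so $\|\nu(\varphi)\|^2=\sum_j\|\nu_j\|^2$. As the mesh tends to zero, the sum of the squared norms of the first terms tends to zero, since $C^*\varphi\in L^1$. The corresponding sum for the second terms equals $\int|\varphi|^2dt$. Hence $\|\nu(\varphi)\|^2=\int|\varphi|^2dt$. Also $t\mapsto P_t\nu(\varphi)$ is continuous, so $\nu(\varphi)$ is orthogonal to every $\cY_{t+}\ominus\cY_t$.

For $t\in\cJ$, the covariance of $C(t)\epsilon(t)$ is the projection onto $\Img S(t)$, and its coordinates span $\cY_{t+}\ominus\cY_t$ by Lemma~\ref{lem:jump}. Thus $\nu$ extends to an isometry from $\bI$ into $\cY_T$ that satisfies \eqref{eq:inter} and whose range contains all the spaces $\cY_{t+}\ominus\cY_t$.

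\emph{Step 2: localization of the remainder.} Let $\cR=\cY_T\ominus\nu(\bI)$. By \eqref{eq:inter}, $\cR$ is invariant under every $P_t$. On $\cR$ the family $(P_t)$ increases from $0$ to the identity, and it is strongly continuous by Step 1. It thus defines a projection-valued measure $\sP$ on $[t_0,T]$ without atoms. We extend each $\sP(B)$ by zero on $\cR^\perp$.

Fix $k$, an interval $[a,b]\subset I_k$, and $A=A_k\cap[a,b]$. We show that $\sP(A)=0$ if $b-a$ is below a threshold depending only on $k$. Countably many such sets cover $[t_0,T)$, so this will prove $\cR=\{0\}$.

Let $\mu=(\xi,u)$ satisfy $\mu=\sP(A)\mu$. Then $\mu\in\cY_b$, and in particular $u=0$ after $b$. The process
\begin{equation}\label{eq:chi}
\chi(t)=\hat x(t)-\int_{t_0}^tF\hat x\,ds
\end{equation}
satisfies $\chi(t)=P_t\chi(T)$, because $\chi(t)\in\cY_t$ and $P_t(\chi(T)-\chi(t))=P_t\int_t^TG\,dw=0$. Hence $\theta(t)=\bE[\chi(t)\mu]$ is the distribution function of the vector measure $B\mapsto\bE[\chi(T)\,\sP(B)\mu]$. This measure has no atoms and is carried by $A$. By the Cauchy--Schwarz inequality, its total variation is at most $\|\chi(T)\|\,\|\mu\|$.

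The function $e(t)=\bE[\epsilon(t)\mu]$ is therefore continuous and of bounded variation, with
\begin{equation}\label{eq:de}
de=(Fe+Gu)\,dt-d\theta,\qquad e(t_0)=\Pi_0^{1/2}\xi .
\end{equation}
Since $\mu\perp\nu(\bI)$, we have $Ne=0$ on $[t_0,T)$ and $Ce+Eu=0$ a.e. Lemma~\ref{lem:aug}(ii) gives
\begin{equation}\label{eq:esilent}
He+Du=0,\qquad(\dot N+NF)e+NGu=0\qquad\text{a.e.}
\end{equation}
So $(e,u)$ would be a silent trajectory if the term $d\theta$ were absent from \eqref{eq:de}.

\emph{Step 3: correction into a silent trajectory.} The function $N_ke$ is continuous, has bounded variation on $I_k$, and vanishes on $A$. By Lemma~\ref{lem:zero}, \eqref{eq:de} and \eqref{eq:esilent}, we have, as measures restricted to $A$,
\[
0=d(N_ke)=\big[(\dot N+NF)e+NGu\big]dt-N_k\,d\theta=-N_k\,d\theta .
\]
As $d\theta$ is carried by $A$, it follows that $d\theta=Z_k\,d\alpha$ on $[a,b]$, where $\alpha(t)=\int_a^tZ_k^\dagger\,d\theta$. Moreover
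\[
|\alpha(t)|\le c_k\|\mu\|,\qquad c_k=\|\chi(T)\|\,\max_{I_k}|Z_k^\dagger| .
\]
Define $(\tilde z,\tilde u)=(e,u)$ on $[t_0,a]$ and $(\tilde z,\tilde u)=(e+Z_k\alpha,\,u+U_k\alpha)$ on $[a,b]$. In $d\tilde z$, the term $Z_k\,d\alpha$ cancels $d\theta$, so $d\tilde z=(F\tilde z+G\tilde u)\,dt$. The columns of $(Z_k,U_k)$ are silent, so $H\tilde z+D\tilde u=0$ by \eqref{eq:esilent}. Thus $(\tilde z,\tilde u)$ is a silent trajectory on $[t_0,b]$ starting at $\Pi_0^{1/2}\xi$.

Extend $\tilde u$ by zero after $b$. By \eqref{eq:dual}, $\tilde\mu=(\xi,\tilde u)$ is orthogonal to $\cY_b$, hence to $\mu$. Consequently
\[
\|\mu\|\le\|\tilde\mu-\mu\|=\Big(\int_a^b|U_k\alpha|^2dt\Big)^{1/2}\le c_k\Big(\int_a^b|U_k|^2dt\Big)^{1/2}\|\mu\| .
\]
Since $U_k\in L^2(I_k)$, the factor in front of $\|\mu\|$ is less than $1$ when $b-a$ is small. Then $\mu=0$.
\end{proof}

\begin{remark}[Multiplicity of the observation]
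In the language of \citet{Hida} and \citet{Cra}, the continuous part of the spectral type of $y$ is absolutely continuous, with multiplicity $\rank\bar D(t)$ at time $t$. The discrete part has multiplicity $\rank S(t)$. The first number can exceed the dimension $m$ of the observation, as Section~\ref{sec:examples} shows.
\end{remark}

\subsection{THE FILTER}

If the rows of a matrix function $\Theta$ belong to $\bI$, we write $\int\Theta\,d\nu$ for the random vector obtained by applying $\nu$ to each row. Define the gain
\begin{equation}\label{eq:L}
L=\Pi C^*+GE\quad\text{outside }\cJ,\qquad L=\Pi C^*\quad\text{on }\cJ .
\end{equation}

\begin{thm}\label{thm:filter}
Under Assumption A, the rows of $L$ belong to $\bI$, and for all $t\in[t_0,T]$
\begin{equation}\label{eq:filter}
\hat x(t)=\int_{t_0}^tF\hat x\,ds+\int_{[t_0,t)}L\,d\nu .
\end{equation}
\end{thm}

\begin{proof}
With $\chi$ as in \eqref{eq:chi}, it is enough to show that
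\begin{equation}\label{eq:gain}
\bE[\chi(T)\nu(\varphi)]=\int L\varphi\,d\sigma,\qquad\varphi\in\bI_0 .
\end{equation}
Indeed the rows of $L$ then lie in $\bI$, Theorem~\ref{thm:innov} gives $\chi(T)=\int L\,d\nu$, and applying $P_t$ gives \eqref{eq:filter}.

Suppose that $\varphi$ is supported at one point $t\in\cJ$. Then $\nu(\varphi)\in\cY_{t+}\ominus\cY_t$ and $\chi(t+)-\chi(t)=(P_{t+}-P_t)x(t)$. So the left side of \eqref{eq:gain} is $\bE[x(t)\nu(\varphi)]=\Pi(t)C(t)^*\varphi(t)$, as required.

Suppose now that $\varphi=0$ on $\cJ$, and let $\nu_j$ be as in \eqref{eq:nuj}. Then $\bE[\chi(T)\nu_j]=\bE[(\chi(t_{j+1})-\chi(t_j))\nu_j]$, where
\[
\chi(t_{j+1})-\chi(t_j)=\epsilon(t_j)-\epsilon(t_{j+1})+\int_{t_j}^{t_{j+1}}F\epsilon\,ds+\int_{t_j}^{t_{j+1}}G\,dw .
\]
We sum over $j$ and let the mesh tend to zero. The first term contributes
\[
\sum_j\int_{t_j}^{t_{j+1}}\bE[\epsilon(t_j)\epsilon(s)^*]\,C^*\varphi\,ds\longrightarrow\int\Pi C^*\varphi\,ds,
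\]
by left-continuity of $\epsilon$ and dominated convergence. The second term is orthogonal to $\nu_j$. The third contributes at most $\max_j\|\nu_j\|\int\|F\epsilon\|\,ds$, which tends to zero. The fourth contributes $\int G\varphi\,ds=\int GE\varphi\,ds$, up to an error at most $\max_j\|\int_{t_j}^{t_{j+1}}G\,dw\|\int|C^*\varphi|\,\|\epsilon\|\,ds$, which also tends to zero. Every $\varphi\in\bI_0$ is a convergent sum of functions of the two types, so \eqref{eq:gain} holds.
\end{proof}

Since $\nu$ depends on $\hat x$, equation \eqref{eq:filter} is a feedback equation driven by the observed functional $\Upsilon$. Its closed-loop coefficient $LC$ need not be integrable, so uniqueness requires an argument.

\begin{lem}\label{lem:hom}
Let $\zeta:[t_0,T]\to\R^n$ be bounded and measurable, with $F\zeta\in L^1$, $N\zeta=0$ a.e.\ and $C\zeta\in\bI$. If $\zeta(t)=\int_{t_0}^tF\zeta\,ds-\int_{[t_0,t)}LC\zeta\,d\sigma$ for all $t$, then $\zeta=0$.
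\end{lem}

\begin{proof}
Let $\mu=\nu(C\zeta)=(\xi,u)$. By \eqref{eq:filter}, the function $\zeta+\bE[\hat x\mu]$ is absolutely continuous and solves $\dot z=Fz$ with $z(t_0)=0$. So it vanishes, and $e=\bE[\epsilon\mu]$ equals $z^\mu+\zeta$. The identity $\bE[\nu(\varphi)\mu]=\int\ip{\varphi}{C\zeta}d\sigma$ gives $Ce+Eu=C\zeta$ a.e., that is, $Cz^\mu+Eu=0$. Also $Nz^\mu=Ne-N\zeta=0$ a.e. By Lemma~\ref{lem:aug}(ii), $(z^\mu,u)$ is silent on $[t_0,T]$. Thus $\mu\in\cY_T\cap\cY_T^\perp$, and $\zeta=-\bE[\hat x\mu]=0$.
\end{proof}

Call a process $\check x$ \emph{admissible} if it is measurable and bounded with values in $L^2(\Omega)$, if $\int\|F\check x\|\,dt<\infty$, if $N\check x=Nx$ a.e., and if its residual
\[
\check\nu(\varphi)=\Upsilon(\varphi)-\int\ip{C^*\varphi}{\check x}\,d\sigma
\]
extends to a bounded map from $\bI$ to $L^2(\Omega)$. The condition $N\check x=Nx$ says that $\check x$ agrees with the exactly observed part of the state. The last condition gives a meaning to $\int L\,d\check\nu$.

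\begin{prop}\label{prop:unique}
The filter $\hat x$ is the only admissible process such that $\check x(t)=\int_{t_0}^tF\check x\,ds+\int_{[t_0,t)}L\,d\check\nu$ for all $t$.
\end{prop}

\begin{proof}
The filter is an admissible solution by Theorems~\ref{thm:innov} and \ref{thm:filter}. Given another one and $\eta\in L^2(\Omega)$, put $\zeta=\bE[(\check x-\hat x)\eta]$. The functional $\bE[(\nu-\check\nu)(\varphi)\,\eta]=\int\ip{\varphi}{C\zeta}d\sigma$ is bounded, so $C\zeta\in\bI$. Subtracting the two equations, we can apply Lemma~\ref{lem:hom}. Hence $\zeta=0$ for every $\eta$.
\end{proof}

\subsection{THE RICCATI EQUATION AND SINGULAR OPTIMAL CONTROL}

By a \emph{solution} of \eqref{eq:ric} we mean a measurable positive semidefinite matrix function for which each term under the integral is integrable, the sum converges, and the identity holds for all $t\in[t_0,T]$.

\begin{thm}\label{thm:ric}
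Under Assumption A, the error covariance $\Pi$ is a solution of \eqref{eq:ric}, and every solution $\tilde\Pi$ satisfies $\tilde\Pi(t)\preccurlyeq\Pi(t)$ for all $t$. In particular $\Pi$ is the sum of an absolutely continuous function and a nonincreasing pure jump function.
\end{thm}

\begin{proof}
Both $x$ and $\hat x$ are sums of an adapted integral and a martingale. By Fubini's theorem, their covariances $W$ and $\hat W$ satisfy
\[
W(t)=\Pi_0+\int_{t_0}^t(FW+WF^*+GG^*)\,ds,\qquad
\hat W(t)=\int_{t_0}^t(F\hat W+\hat WF^*)\,ds+\int_{[t_0,t)}LL^*d\sigma .
\]
We have $\Pi=W-\hat W$. Outside $\cJ$, $L=(\Pi\bar H^*+G\bar D^*)\bar D^{\dagger*}$, and $\bar D^{\dagger*}\bar D^\dagger=(\bar D\bar D^*)^\dagger$. On $\cJ$, $LL^*=\Pi S^\dagger\Pi$. This is \eqref{eq:ric}.

Let $\tilde\Pi$ be a solution, with jump terms $\tilde\Delta=\tilde\Pi(N\tilde\Pi N)^\dagger\tilde\Pi\succcurlyeq0$. Their sum converges and $N\tilde\Delta N=N\tilde\Pi N$, so $\Img\tilde\Pi\subset V$ outside a countable set. Put $\tilde L=\tilde\Pi C^*+GE$ a.e. Lemma~\ref{lem:aug}(ii) and $DE=D$ give
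\begin{equation}\label{eq:lure}
D\tilde L^*=H\tilde\Pi+DG^*\qquad\text{a.e.}
\end{equation}
Assume first that $F\in L^1$. Fix $t$, $p\in\R^n$ and a bounded measurable $v$, and consider
\begin{equation}\label{eq:lq}
-\dot\lambda=F^*\lambda+H^*v,\quad\lambda(t)=p,\qquad
J(v)=\ip{\Pi_0\lambda(t_0)}{\lambda(t_0)}+\int_{t_0}^t|G^*\lambda+D^*v|^2ds .
\end{equation}
Integration by parts gives
\begin{equation}\label{eq:est}
\ip{p}{x(t)}+\int_{t_0}^t\ip{v}{dy}=\ip{\lambda(t_0)}{x(t_0)}+\int_{t_0}^t\ip{G^*\lambda+D^*v}{dw},
\end{equation}
a variable with variance $J(v)$. On the other hand, differentiating $\ip{\tilde\Pi\lambda}{\lambda}$ and using \eqref{eq:lure} gives
\begin{equation}\label{eq:square}
J(v)=\ip{\tilde\Pi(t)p}{p}+\int_{t_0}^t|\tilde L^*\lambda+D^*v|^2ds+\sum_{s<t}\ip{\tilde\Delta(s)\lambda(s)}{\lambda(s)} .
\end{equation}
Therefore
\begin{equation}\label{eq:upper}
\ip{\tilde\Pi(t)p}{p}\le\Big\|\ip{p}{x(t)}+\int_{t_0}^t\ip{v}{dy}\Big\|^2 .
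\end{equation}
For general $F$, define $\lambda$ with $F_j=F\one_{\{|F|\le j\}}$ in place of $F$. By the one-sided bound in Assumption A, $\lambda$ is bounded uniformly in $j$. The identities \eqref{eq:est} and \eqref{eq:square} then hold up to errors bounded by constant multiples of $\int_{\{|F|>j\}}\|Fx\|\,ds$ and $\int_{\{|F|>j\}}|F\tilde\Pi|\,ds$. These tend to zero, so \eqref{eq:upper} still holds. The infimum of its right side over $v$ is $\ip{\Pi(t)p}{p}$.
\end{proof}

After reversing time, \eqref{eq:lq} is a general linear-quadratic problem with nonnegative running and terminal costs and a free endpoint. Its control weight $DD^*$ may be singular. The proof has shown the following.

\begin{cor}\label{cor:lq}
Let $F,H\in L^1$ and $G,D\in L^2$. The infimum of $J$ in \eqref{eq:lq} over bounded controls is $\ip{\Pi(t)p}{p}$, where $\Pi$ is the largest solution of \eqref{eq:ric}. The excess cost of a control $v$ is
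\[
\int_{t_0}^t|L^*\lambda+D^*v|^2ds+\sum_{s\in\cJ,\,s<t}|L(s)^*\lambda(s)|^2 .
\]
\end{cor}

\subsection{THE SMOOTHER AND ITS REPRODUCING KERNEL}

Let $\hat x(s|T)=P_Tx(s)$ be the smoother and let $K(s,t|T)$ be the covariance kernel of $x-\hat x(\cdot|T)$. Put $\Gamma(s,t)=\bE[\epsilon(s)\epsilon(t)^*]$.

\begin{prop}\label{prop:kernel}
Under Assumption A,
\begin{align}
\hat x(s|T)&=\hat x(s)+\int_{[s,T)}\Gamma(s,\tau)C(\tau)^*\,d\nu(\tau),\label{eq:smooth}\\
K(s,t|T)&=\Gamma(s,t)-\int_{[\max(s,t),T)}\Gamma(s,\tau)C(\tau)^*C(\tau)\Gamma(\tau,t)\,d\sigma(\tau).\label{eq:K}
\end{align}
For $p\in\R^n$, the function $\gamma=\Gamma(\cdot,s)p$ is the only bounded solution on $[s,T]$ of
\begin{equation}\label{eq:gamma}
\gamma(t)=\Pi(s)p+\int_s^tF\gamma\,d\tau-\int_{[s,t)}LC\gamma\,d\sigma
\end{equation}
such that $F\gamma\in L^1$, $N\gamma=0$ a.e.\ and $\int_{[s,T)}|C\gamma|^2d\sigma<\infty$. Finally, $K$ is the reproducing kernel of the space of functions $z$ such that $(z,u)$ is silent on $[t_0,T]$ and $z(t_0)=\Pi_0^{1/2}\xi$ for some $(\xi,u)$. The squared norm of $z$ is the least value of $|\xi|^2+\int|u|^2$ among these pairs.
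\end{prop}

\begin{proof}
We have $\epsilon(s)\perp\cY_s$, and $\bE[\epsilon(s)\nu(\varphi)]=\int\Gamma(s,\tau)C^*\varphi\,d\sigma$ for $\varphi\in\bI_0$ supported in $[s,T)$. By Theorem~\ref{thm:innov}, the rows of $\one_{[s,T)}\Gamma(s,\cdot)C^*$ lie in $\bI$ and the integral in \eqref{eq:smooth} equals $P_T\epsilon(s)$. This proves \eqref{eq:smooth}. Since $x-\hat x(\cdot|T)=\epsilon-P_T\epsilon$, it also proves \eqref{eq:K}.

Multiplying $\epsilon(t)=\epsilon(s)+\int_s^tF\epsilon\,d\tau+\int_s^tG\,dw-\int_{[s,t)}L\,d\nu$ by $\ip{p}{\epsilon(s)}$ and taking expectations gives \eqref{eq:gamma}. The difference of two solutions, extended by zero before $s$, vanishes by Lemma~\ref{lem:hom}.

By \eqref{eq:dual}, the space in the last claim is the image of $\cY_T^\perp$ under $\mu\mapsto z^\mu$, with the quotient norm. For such $\mu$ we have $z^\mu(t)=\bE[(x(t)-\hat x(t|T))\mu]$, and $x(t)-\hat x(t|T)\in\cY_T^\perp$. So the smoothing error is a feature map for this space, and its covariance is the kernel.
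\end{proof}

\begin{remark}[The regular case]
In the setting of \citet{AFB}, write $u=(u_1,u_2)$ according to the two noises. A trajectory is silent exactly when $u_2=-R^{-1/2}Hz$. So $V=\R^n$, $\cJ=\emptyset$ and $C^*C=H^*R^{-1}H$. The norm above is then their trajectory norm with zero terminal weight, and \eqref{eq:K} is their Bryson--Frazier formula for $K$.
\end{remark}

\section{THREE EXAMPLES}\label{sec:examples}

In these examples $[t_0,T]=[0,1]$, $\Pi_0=0$ and $x=w$.

\begin{example}[Maximality is needed]
Let $n=1$ and $dy=t\,dw-x\,dt$. The silent trajectories are the multiples of $t$, so $V(t)=\R$ for $t>0$. Equation \eqref{eq:ric} reads
\[
\dot\Pi=1-(1-\Pi/t)^2,\qquad\Pi(0)=0 .
\]
It is solved by $0$ and by $t^2/(t+c)$ for every $c\ge0$. Since $\Pi(t)\le\bE[x(t)^2]=t$, Theorem~\ref{thm:ric} selects $\Pi(t)=t$. The observations up to $t$ thus say nothing about $x(t)$, whereas the solution $0$ would mean that they determine it. This agrees with the known noncanonical representation of Brownian motion \citep{JY}.
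\end{example}

\begin{example}[A rough sensor]
Let $n=2$ and $dy=(x_1+c(t)x_2)\,dt$, where $c$ is any continuous function. Let $\mathcal O$ be the set of $t$ such that $c\in H^1(t,t+\delta)$ for some $\delta>0$. A silent trajectory is an $H^1$ function with $z_1=-cz_2$. Hence $V(t)$ is spanned by $(-c(t),1)$ for $t\in\mathcal O$, and $V(t)=\{0\}$ otherwise. By \eqref{eq:ric}, the error variance $\pi$ of $x_2$ satisfies
\[
\pi(t)=\int_{[0,t)\cap\mathcal O}\Big(1-\frac{(c+\dot c\,\pi)^2}{1+c^2}\Big)ds-\sum_{s\in[0,t)\setminus\mathcal O}\pi(s).
\]
The multiplicity of the observation is one a.e.\ on $\mathcal O$ and two a.e.\ outside. Cases in which $\mathcal O$ is the whole interval or is empty were studied by \citet{Hit}.
\end{example}

\begin{example}[Smooth coefficients do not help]\label{ex:cantor}
Let $n\ge2$. Let $\mathcal C\subset[0,1]$ be a Cantor set of positive measure, obtained by removing at each generation a middle interval from every remaining interval. Give the gaps of generation $j$ the label $i\equiv j \pmod n$. Take $dy=h(t)x_i\,dt$ on the gaps with label $i$, and $H=0$ on $\mathcal C$. Here $h$ is a positive bump on each gap, small enough for $H$ to be $C^\infty$.

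For a gap $(a,b)$ with label $i$, we have $V=\{z_i=0\}$ on $[a,b)$. Every other point of $[0,1)$ is approached from the right by gaps of all labels, so $V=\{0\}$ there. It follows that $\Pi(t)$ is $t-a$ times the projection onto $\{z_i=0\}$ on each $(a,b]$, and is zero elsewhere. There are infinitely many jumps, and the scalar observation has multiplicity $n$ a.e.\ on $\mathcal C$.

At each point of $\mathcal C$ the coefficients have the same Taylor series as those of the model with $H\equiv0$, for which $\dot\Pi=\Id$. Here $\dot\Pi=0$ a.e.\ on $\mathcal C$. So no procedure that uses only the derivatives of the coefficients at the current time can give the correct Riccati equation almost everywhere.
\end{example}

\section{FROM MARKOVIAN GAUSSIAN PROCESSES TO LINEAR SDEs}\label{sec:converse}

\subsection{DECOMPOSITION INTO MARTINGALES}

Let $(X_t)_{t\in\T}$ be a centered Gaussian process in $\R^n$, indexed by any nonempty set $\T\subset\R$, with covariance $K_X(t,s)=\bE[X_tX_s^*]$. Let $\mathcal X_t$ be the span of the coordinates of $X_t$, and let $\sQ_t$ be the orthogonal projection onto the closed span of the $\mathcal X_s$, $s\le t$. The process is Markovian if and only if $\sQ_s\mathcal X_t\subset\mathcal X_s$ for $s\le t$. An \emph{interval} of $\T$ is a nonempty order-convex subset.

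We use the following theorem \citep{CB,BCB}. Let $(W_t)$ be finite-dimensional vector spaces indexed by a totally ordered set. Let $\pi_{s,t}:W_t\to W_s$, $s\le t$, be linear maps with $\pi_{t,t}=\Id$ and $\pi_{r,s}\pi_{s,t}=\pi_{r,t}$. Then there are intervals $I_\alpha$ and vectors $M_\alpha(t)\in W_t$, $t\in I_\alpha$, with two properties. For each $t$, the $M_\alpha(t)$ with $I_\alpha\ni t$ form a basis of $W_t$. For $s\le t$, $\pi_{s,t}M_\alpha(t)$ equals $M_\alpha(s)$ if $s\in I_\alpha$, and $0$ otherwise.

Taking $W_t=\mathcal X_t$ and $\pi_{s,t}=\sQ_s$, and expanding $X_t$ in the resulting basis, we obtain a normal form.

\begin{prop}\label{prop:bars}
If $X$ is Markovian, there are intervals $I_\alpha\subset\T$, called bars, deterministic vectors $b_\alpha(t)\in\R^n$ and scalar variables $M_\alpha(t)\in\mathcal X_t$, $t\in I_\alpha$, such that
\begin{equation}\label{eq:bars}
X_t=\sum_{I_\alpha\ni t}M_\alpha(t)\,b_\alpha(t),\qquad
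\sQ_sM_\alpha(t)=\begin{cases}M_\alpha(s)&\text{if }s\in I_\alpha,\ s\le t,\\ 0&\text{if }s\text{ precedes }I_\alpha.\end{cases}
\end{equation}
For each $t$, the $M_\alpha(t)$ form a basis of $\mathcal X_t$ and the $b_\alpha(t)$ form a basis of $\Img K_X(t,t)$. In particular each time lies in at most $n$ bars.
\end{prop}

Thus $X$ is built from possibly correlated Gaussian martingales, each of which is born, lives on its bar, and is then discarded.

\subsection{THE CONVERSE WITHOUT CHANGE OF VARIABLES}

\begin{prop}\label{prop:literal}
A centered Markovian Gaussian process $X$ on $[t_0,T]$ has the law of the state of \eqref{eq:model}, for some $F\in L^1$, $G\in L^2$ and $\Pi_0$, if and only if $t\mapsto K_X(t,t)$ is absolutely continuous and, for some nonnegative $\ell\in L^1$,
\begin{equation}\label{eq:crit}
|K_X(t,s)p-K_X(s,s)p|\le|K_X(s,s)p|\int_s^t\ell(\tau)\,d\tau\qquad\text{for all }s\le t,\ p\in\R^n .
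\end{equation}
\end{prop}

\begin{proof}
Let $\Phi_F$ denote the transition matrix of $F$. The conditions are necessary by the Lyapunov equation and the formula $K_X(t,s)=\Phi_F(t,s)K_X(s,s)$.

Conversely, for $s\le t$ let $\Psi(t,s)$ be the linear map on $\Img K_X(s,s)$ that sends $b_\alpha(s)$ to $b_\alpha(t)$ if $t\in I_\alpha$, and to $0$ otherwise. These maps compose, and $\sQ_sX_t=\Psi(t,s)X_s$ by \eqref{eq:bars}. So \eqref{eq:crit} says that $|\Psi(t,s)z-z|\le|z|\int_s^t\ell$. Splitting $[s,t]$ into short intervals shows that $\Psi(t,s)$ is injective. Every bar therefore contains $T$, and there are at most $n$ bars. The same inequality shows that each $b_\alpha$ is locally absolutely continuous.

For a.e.\ $s$, set $F(s)b_\alpha(s)=\dot b_\alpha(s)$, and $F(s)=0$ on the kernel of $K_X(s,s)$. Then $|F|\le\ell$ a.e.\ and $\Psi(t,s)$ is a restriction of $\Phi_F(t,s)$. Hence $\Phi_F(t_0,t)X_t$ is a Gaussian martingale. Its covariance $W(t)$ is absolutely continuous, and we can take $G=\Phi_F(t,t_0)\dot W^{1/2}$ and $\Pi_0=K_X(t_0,t_0)$.
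\end{proof}

\begin{remark}[Integrable drifts are not enough]
Concatenate independent Brownian bridges on the intervals $[1-2^{-j},1-2^{-j-1}]$, $j\ge0$. This gives a continuous scalar Markovian Gaussian process on $[0,1]$ that violates \eqref{eq:crit}. It cannot even be written as $B(t)x(\rho(t))$ with $\rho$ increasing and $x$ solving a linear SDE of some finite dimension with $F\in L^1$. Otherwise its values at the midpoints would be $\ip{c_j}{M(r_j)}$, for a vector martingale $M$ with covariance $W$ and increasing times $r_j$. Then $\ip{c_j}{W(r_i)c_i}$ would vanish for $i<j$ and be positive for $i=j$, and the $c_j$ would all be linearly independent.
\end{remark}

\subsection{THE GENERAL CONVERSE}

We now show that the models allowed by Assumption A are universal. We include an observation $Y_t=H_0(t)X_t$, where $H_0$ is an arbitrary function with values in the $m\times n$ matrices. After enlarging the state, this covers any signal and observation that are jointly Gaussian and Markovian.

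\begin{thm}\label{thm:univ}
Let $(X_t)_{t\in\T}$ be a centered Markovian Gaussian process in $\R^n$ whose coordinates span a separable Hilbert space, and let $H_0$ be as above. There exist a strictly increasing map $\rho:\T\to(0,T)$, $n\times n$ matrices $B(t)$, and a model \eqref{eq:model} on $[0,T]$ satisfying Assumption A, with the following properties.
\begin{itemize}
\item[(i)] The state and the noise have dimension $n$, $\Pi_0=0$, $D=0$, and $F$ is diagonal and nonpositive.
\item[(ii)] The process $X'_t=B(t)x(\rho(t))$ has the law of $X$, and the coordinates of $X'_t$ and of $x(\rho(t))$ span the same space.
\item[(iii)] For each $t\in\T$, $\cY_{\rho(t)}$ is the closed span of the coordinates of $Y'_s=H_0(s)X'_s$, $s\le t$.
\end{itemize}
Consequently $\bE[X'_t\,|\,Y'_s,\,s\le t]=B(t)\hat x(\rho(t))$, with error covariance $B(t)\Pi(\rho(t))B(t)^*$, where $\hat x$ and $\Pi$ are given by Theorems~\ref{thm:filter} and \ref{thm:ric}.
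\end{thm}

Separability holds, for instance, if $X$ is mean-square continuous outside a countable set. It is necessary for (ii), and so is the Markov property. Indeed, if $\mu\in\bH_s$ is orthogonal to $x(s)$, then $z^\mu=0$ after $s$, so the state of \eqref{eq:model} is Markovian.

\begin{proof}
We may assume that $\T\subset(0,1)$. Take the decomposition \eqref{eq:bars}.

\emph{Step 1: preparing the bars.} There are at most countably many bars. A bar with two points has a rational in its convex hull, and a rational lies in the hull of at most $n$ bars. Bars reduced to one point, at distinct times, give nonzero orthogonal variables.

We can give each bar a color in $\{1,\dots,n\}$ so that bars of the same color are disjoint. For a finite family, color the bars in the order of their left ends. The earlier bars that meet a given bar share a point with it, so there are at most $n-1$ of them. A diagonal argument gives the countable case.

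Choose a countable set $\mathcal D\subset\T$ that contains the maximum of each bar that has one, and such that
\begin{equation}\label{eq:dense}
Y_t\in\overline{\operatorname{span}}\,\{Y_s\,|\,s\in\mathcal D,\ s\le t\}\qquad\text{for all }t\in\T .
\end{equation}
To obtain \eqref{eq:dense}, include for each rational $q$ countably many times $s\le q$ whose observations span the same closed space as all the $Y_s$, $s\le q$. Include also the times $t$ at which $Y_t$ is not in the closed span of the $Y_s$, $s<t$. These are countable by separability.

Now stretch the time axis. Replace each $t\in\mathcal D$ by an open interval $O_t$, with summable lengths, and identify $t$ with the midpoint of $O_t$. Extend $X$, $H_0$, $M_\alpha$ and $b_\alpha$ as constants on $O_t$. We still write $\T$ for the new index set, a bounded subset of $(0,\infty)$. The decomposition \eqref{eq:bars} and the coloring persist, and no bar has a maximum any more.

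\emph{Step 2: the clock.} List as $(f_k)_{k\ge1}$ the variables $M_\alpha(t)$, where $t$ runs through a countable cofinal subset of each $I_\alpha$. Put
\[
\rho(t)=t+\sum_k2^{-k}\frac{\|\sQ_tf_k\|^2}{\|f_k\|^2},\qquad T=1+\sup\rho .
\]
Define $c_{kl}(0)=0$ and $c_{kl}(\rho(t))=\bE[f_k\,\sQ_tf_l]$. By the Cauchy--Schwarz inequality, each $c_{kl}$ is Lipschitz on $\{0\}\cup\rho(\T)$. Extend it by continuity to the closure of this set, affinely across the gaps, and as a constant after $\sup\rho$. Every finite principal submatrix of $(c_{kl})$ is nondecreasing. A Cholesky factorization of the derivatives therefore gives measurable $g_k:[0,T]\to\ell^2$ with $\ip{g_k}{g_l}=\dot c_{kl}$ a.e. The map
\begin{equation}\label{eq:embed}
\sQ_tf_k\longmapsto\one_{[0,\rho(t)]}\,g_k
\end{equation}
preserves inner products.

Let $r_\alpha^+=\sup\rho(I_\alpha)$. Let $r_\alpha^-$ be the supremum of $\rho(s)$ over the $s$ that precede $I_\alpha$, or $0$ if there are none. By \eqref{eq:bars} and \eqref{eq:embed}, the $g_k$ attached to the bar $\alpha$ patch together into a function $g_\alpha$ on $[0,r_\alpha^+)$. It vanishes a.e.\ on $[0,r_\alpha^-]$ and satisfies
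\begin{equation}\label{eq:covM}
\bE[M_\alpha(s)M_\beta(t)]=\int_0^{\min(\rho(s),\rho(t))}\ip{g_\alpha}{g_\beta}\,dr,\qquad s\in I_\alpha,\ t\in I_\beta .
\end{equation}
Put $J_\alpha=(r_\alpha^-,r_\alpha^+)$. If $t\in I_\alpha$, then $\rho(t)>r_\alpha^-$ because $M_\alpha(t)\ne0$, and $\rho(t)<r_\alpha^+$ because $I_\alpha$ has no maximum. Hence $t\in I_\alpha$ if and only if $\rho(t)\in J_\alpha$. The intervals $J_\alpha$ of one color are disjoint.

\emph{Step 3: the SDE.} We damp each martingale so that it vanishes at the end of its bar. For $r\in[r_\alpha^-,r_\alpha^+)$ let
\[
q_\alpha(r)=\int_0^r|g_\alpha|^2ds,\qquad\psi_\alpha(r)=\int_r^{r_\alpha^+}(1+q_\alpha(s))^{-1/2}ds>0 .
\]
Since $q_\alpha$ is nondecreasing,
\begin{equation}\label{eq:damp}
\psi_\alpha\sqrt{q_\alpha}\le r_\alpha^+-r,\qquad|\dot\psi_\alpha|\sqrt{q_\alpha}\le1,\qquad
\int_{J_\alpha}\psi_\alpha^2|g_\alpha|^2dr\le(r_\alpha^+-r_\alpha^-)^2 .
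\end{equation}
The last bound follows from the first two by integration by parts.

On each $J_\alpha$ of color $i$, set $F_{ii}=\dot\psi_\alpha/\psi_\alpha\le0$ and $\gamma_i=\psi_\alpha g_\alpha$. Elsewhere set $F_{ii}=0$ and $\gamma_i=0$. Let $F$ be the diagonal matrix with these entries, and let $G$ be the positive semidefinite square root of the Gram matrix $(\ip{\gamma_i}{\gamma_j})$. Then $G\in L^2$ by \eqref{eq:damp}. Define
\[
x_i(r)=\psi_\alpha(r)\int_{r_\alpha^-}^r\psi_\alpha^{-1}\,(G\,dw)_i\quad\text{on each }J_\alpha\text{ of color }i,\qquad x_i(r)=0\quad\text{elsewhere.}
\]
By \eqref{eq:damp}, $\|F_{ii}x_i\|\le1$ and $\|x_i(r)\|\to0$ as $r\uparrow r_\alpha^+$. On $J_\alpha$, It\^o's formula gives
\[
x_i(r)=\int_{r_\alpha^-}^r\big(F_{ii}x_i\,ds+(G\,dw)_i\big).
\]
Letting $r\uparrow r_\alpha^+$ shows that this integral over a whole $J_\alpha$ is zero. Outside the intervals of color $i$, the $i$-th rows of $F$ and $G$ vanish. Summing over the bars in $L^2(\Omega)$, we obtain $x(r)=\int_0^r(Fx\,ds+G\,dw)$ for every $r$. The conditions on the state in Assumption A hold with $\ell=0$.

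Let the $i$-th column of $B(t)$ be $b_\alpha(t)/\psi_\alpha(\rho(t))$ if $t$ lies in a bar $\alpha$ of color $i$. Otherwise let it be zero; in that case $x_i(\rho(t))=0$. The variables $x_i(\rho(t))/\psi_\alpha(\rho(t))$ have the covariances \eqref{eq:covM}. Since the $b_\alpha(t)$ are linearly independent, (ii) follows.

\emph{Step 4: the observation.} On each $O_t$, the map $\rho$ is a translation, $B$ is continuous, and $Y'$ is constant as an element of $L^2(\Omega)$. For $s\in O_t$ put
\[
H(\rho(s))=\frac{H_0(s)B(s)}{1+|H_0(s)B(s)|},
\]
and put $H=0$ outside the intervals $\rho(O_t)$. Then $H$ is bounded and measurable. The derivative $\dot y$ is a positive deterministic multiple of $Y'_t$ on $\rho(O_t)$, and is zero elsewhere. Hence $\cY_{\rho(t)}$ is the closed span of the $Y'_s$ with $s\in\mathcal D$ and $s\le t$. With \eqref{eq:dense}, this proves (iii).
\end{proof}

\section{SUMMARY OF RESULTS}\label{sec:summary}

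Table~\ref{tab} compares the regular theory with the results obtained under Assumption A.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
& Uniformly invertible noise & Arbitrary noise\\
\hline
Space $V(t)$ & $\R^n$ & of varying dimension\\
Observation used & $y$ & $(y,Nx)$, see \eqref{eq:aug} and \eqref{eq:local}\\
Innovation & white noise of rank $m$ & white noise of rank $\rank\bar D(t)$, and atoms\\
Error covariance & unique Riccati solution & largest solution of \eqref{eq:ric}\\
Filter & unique solution of an SDE & unique admissible solution of \eqref{eq:filter}\\
Space with kernel $K$ & controlled trajectories & silent trajectories\\
\hline
\end{tabular}
\caption{Regular and singular filtering in continuous time.}\label{tab}
\end{table}

\noindent\textbf{Conclusion.} The Kalman--Bucy equations hold without invertibility, smoothness or constant rank assumptions, once the exactly observed part $Nx$ of the state is added to the observation, jumps are allowed, and the largest solution is selected. Up to a deterministic change of time and coordinates, they cover every centered finite-dimensional Markovian Gaussian model that spans a separable Hilbert space. The result is structural and is not a numerical method. The space $V(t)$ is deterministic, local in time and independent of $\Pi_0$, but we give no finite procedure that computes it, or that extracts $Nx$ from $y$, for general measurable coefficients. Example~\ref{ex:cantor} shows that derivatives of the coefficients cannot suffice for this, even when they all exist.

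\section*{Appendix}

\subsection*{A.1 Unions of half-open intervals}

\begin{lem}\label{lem:lindelof}
Any union of intervals $[t,t+\delta_t)$ with $\delta_t>0$ is the union of countably many of them.
\end{lem}

\begin{proof}
The union $O$ of their interiors is covered by countably many of these interiors. The remaining points are left endpoints $t\notin O$. Their intervals $(t,t+\delta_t)$ are pairwise disjoint, so there are at most countably many of them.
\end{proof}

\subsection*{A.2 Zeros of functions of bounded variation}

\begin{lem}\label{lem:zero}
If $f$ is a continuous vector function of bounded variation on a compact interval, then the restriction of the measure $df$ to $\{f=0\}$ is zero.
\end{lem}

\begin{proof}
It suffices to treat scalar $f$. Let $h_\eta(s)=\eta\tanh(s/\eta)$. The chain rule gives $h_\eta(f(b))-h_\eta(f(a))=\int_a^bh_\eta'(f)\,df$. As $\eta\to0$, the left side tends to zero and $h_\eta'(f)$ tends boundedly to $\one_{\{f=0\}}$. Hence $\int_a^b\one_{\{f=0\}}\,df=0$ for all $a<b$.
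\end{proof}

\end{document}
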